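# ACCELERATION OF DESCENT UNDER AN ERROR BOUND CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be Lipschitz of rank 1 on a Banach space, with slope at least $1/\kappa$ outside the solution set of $f(x)\le0$. This holds under the subdifferential condition of Wu and Ye. Descent steps of a fixed length reach a solution in $O(N)$ steps, where $N$ is the error bound at the starting point divided by the step length. It is shown, without convexity or smoothness, that $o(N)$ local queries suffice for every $\kappa$ if and only if the space is superreflexive. In an infinite-dimensional Hilbert space, and for $\kappa$ above an absolute constant, the optimal number of queries is $N\exp(-\Theta(\sqrt{\log N}/\kappa))$ up to constant factors. The same law holds in $\ell_p$ and $L_p$, $1<p<\infty$, with $(\log N)^{1/\max\{p,2\}}$ in place of $\sqrt{\log N}$ and with constants depending on $p$. The upper bounds come from a deterministic extrapolation scheme. The lower bounds hold for randomized algorithms that see the whole function within one step length of each query.

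**AMS subject classifications.** 49J52, 90C26, 90C60, 46B20

**Key words.** error bounds, abstract subdifferentials, acceleration, oracle complexity, superreflexive spaces

## 1. Introduction.

Let $X$ be a real Banach space, let $f:X\to\mathbb R$ be Lipschitz of rank 1, and put
$$S:=\{x\in X:f(x)\le0\}.$$
After scaling, a finite Lipschitz system $f_i\le0$, $g_j=0$ takes this form with $f=\max\{f_i,|g_j|\}$. An inequality
$$d_S(x)\le\kappa f(x)_+\quad\forall x\in X \tag{1.1}$$
is called a *global error bound*. Such bounds go back to Hoffman [11] for linear systems and to Ioffe [13] for Lipschitz ones. Wu and Ye [22, Theorem 3.1] proved (1.1), even for lower semicontinuous $f$, when $S$ is nonempty and
$$\|\xi\|_*\ge\kappa^{-1}\quad\forall\xi\in\partial_\omega f(x),\ \forall x\notin S. \tag{1.2}$$
Here $\partial_\omega$ is any abstract subdifferential in their sense.

Condition (1.2) also suggests how to find a solution. Every ball of radius $\rho$ that misses $S$ contains a point at which $f$ is lower than at the center by almost $\rho/\kappa$. Moving repeatedly to such points leads from $x_0$ to $S$ in $O(N)$ steps, where $N=\kappa f(x_0)/\rho$. We call this *plain descent*. Gradient, proximal, and trust-region steps are ways of carrying it out, with $\rho$ the radius on which a local model is reliable. We ask whether any method that uses the same local information can do better.

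For convex functions, the effect of error bounds on complexity is well understood; see Bolte et al. [3] and Wang [21]. Carmon et al. [7] showed that repeated minimization of a convex function over small balls can be accelerated. For nonconvex functions, acceleration is available under higher-order smoothness [5]. With only a Lipschitz gradient, gradient descent is optimal for finding stationary points [6], and it remains optimal under the Polyak–Łojasiewicz inequality, by Yue, Fang, and Lin [23] (see also [18]). These lower bounds do not keep the ratio of the largest to the smallest gradient norm bounded, so they do not answer our question.

That ratio is bounded in the examples of Kornowski and Shamir [17] and of Kornowski, Padmanabhan, and Shamir [16]. They show that an oracle which reveals only the germ of $f$ may have to be called exponentially often in the dimension, even under (1.2) with $\kappa=100$. A dimension-free theory therefore needs a positive radius $\rho$.

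Let $T_X(\kappa,N)$ be the number of queries needed when each query reveals $f$ on a ball of radius $\rho$. The precise definition, in section 2, uses the slope form of (1.2). We prove three results.

1. If $X$ is uniformly convex of power type $q$, then
$$T_X(\kappa,N)\le CN\exp\big(-c(\log N)^{1/q}/\kappa\big)\quad\forall\kappa,N\ge1.$$
2. If the spaces $\ell_q^n$ are quotients of $X$ up to a factor 2, and $\kappa\ge\kappa_0(q)$, then
$$T_X(\kappa,N)\ge cN\exp\big(-C(\log N)^{1/q}/\kappa\big).$$
With $q=2$ this applies to every infinite-dimensional $X$.
3. If $X$ is not superreflexive and $\kappa\ge24$, then $T_X(\kappa,N)\ge N/64$.

Thus, in an infinite-dimensional Hilbert space and for large $\kappa$, plain descent is optimal up to a constant factor exactly as long as $\log N=O(\kappa^2)$. Beyond that range it can be improved by an unbounded factor, though never by a power of $N$. The first result also improves the classical bound for finding stationary points of functions that are both smooth and Lipschitz (Corollary 3.3).

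Several ingredients are borrowed. The extrapolation in our algorithm is the pattern move of Hooke and Jeeves [12], used here on all dyadic scales. Its analysis uses uniform convexity as in Pisier's martingale inequalities [20]. Hiding a chain of directions from an algorithm is a standard device; see [6]. The third result rests on Bourgain's embedding of trees [4]. The quantity $(\log N)^{1/q}$ is also the order of the least distortion of the binary tree of depth $N$ in $\ell_q$, $q\ge2$ [4, 19]. The main new elements are the acceptance test (3.2) and the construction in section 4, which applies beyond the depth at which trees embed with distortion $\kappa$.

Section 2 describes the model. The three results are proved in sections 3, 4, and 5, respectively, and section 5 also combines them.

We write $\overline B$ for the closed unit ball, $a_+:=\max\{a,0\}$, and $\log$ for the logarithm to base 2. For vectors of $\mathbb R^M$, inequalities and positive parts are taken coordinatewise.

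## 2. Descent procedures and complexity.

The *slope* of $f$ at $x$ is
$$|\nabla f|(x):=\limsup_{y\to x}\frac{(f(x)-f(y))_+}{\|x-y\|}.$$

DEFINITION 2.1. *For $\kappa\ge1$, let $\mathcal F_\kappa(X)$ be the class of functions $f:X\to\mathbb R$ that are Lipschitz of rank 1 and satisfy $|\nabla f|(x)\ge\kappa^{-1}$ whenever $f(x)>0$.*

The next facts are known; see Azé and Corvellec [1] and the decrease principle in [8]. We include the short proof.

PROPOSITION 2.2. *Let $f$ be Lipschitz of rank 1.*

(i) *If (1.2) holds for some $\partial_\omega$-subdifferential, then $f\in\mathcal F_\kappa(X)$.*

(ii) *If $f\in\mathcal F_\kappa(X)$, then (1.2) holds for the Fréchet and the proximal subdifferentials.*

(iii) *If $f\in\mathcal F_\kappa(X)$, $0<\theta<\kappa^{-1}$, and $\rho>0$, then every ball $x+\rho\overline B$ contains a point $y$ with $f(y)\le(f(x)-\theta\rho)_+$.*

*Proof.* (i) Suppose that $f(x)>0$ and $|\nabla f|(x)<\theta<\kappa^{-1}$. Then $f+\theta\|\cdot-x\|$ has a local minimum at $x$. Apply Fermat's rule, the fuzzy sum rule, and the norm bound for convex Lipschitz functions, which are axioms $(\omega_2)$, $(\omega_4)$, and $(\omega_3)$ of [22]. They give $x_1\notin S$ and $\xi\in\partial_\omega f(x_1)$ with $\|\xi\|_*<\kappa^{-1}$, contrary to (1.2).

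(ii) Every Fréchet subgradient at $x$ has norm at least $|\nabla f|(x)$, and proximal subgradients are Fréchet subgradients.

(iii) Put $g:=(f-(f(x)-\theta\rho)_+)_+$. Ekeland's principle [10] gives a point $y$ that minimizes $g+\theta\|\cdot-y\|$ and satisfies $\theta\|y-x\|\le g(x)\le\theta\rho$. If $g(y)>0$, then $f(y)>0$ and $|\nabla f|(y)\le\theta$, which is impossible. □

In an Asplund space, and hence in a superreflexive one, the Fréchet subdifferential is a $\partial_\omega$-subdifferential. There $\mathcal F_\kappa(X)$ is exactly the class of rank 1 functions that satisfy the condition of Wu and Ye.

DEFINITION 2.3. *A* descent procedure *with radius $\rho>0$ and rate $\theta\in(0,1]$ is a rule that, given $x$, either stops or returns a point $y$ with*
$$\|y-x\|\le\rho,\qquad f(y)\le f(x)-\theta\rho.$$

*Example 2.1.* The *ball oracle* of radius $\rho$ answers a query $x$ with the restriction of $f$ to $x+\rho\overline B$. For $f\in\mathcal F_\kappa(X)$, Proposition 2.2(iii) turns it into a descent procedure with rate $1/(2\kappa)$ that stops only when it has found a point of $S$.

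*Example 2.2.* Let $X$ be a Hilbert space and $0<\epsilon\le G$. Suppose that $F$ is Lipschitz of rank $G$ and $\nabla F$ is Lipschitz of rank $H$. Stop if $\|\nabla F(x)\|\le\epsilon$, and otherwise return
$$y=x-\frac\epsilon H\,\frac{\nabla F(x)}{\|\nabla F(x)\|}.$$
Then $F(y)\le F(x)-\epsilon^2/(2H)$. This is a descent procedure for $F/G$ with radius $\epsilon/H$ and rate $\epsilon/(2G)$.

A deterministic algorithm chooses each query as an arbitrary function of the earlier answers. A randomized algorithm is a random choice of a deterministic one.

DEFINITION 2.4. *For $\kappa,N\ge1$, let $T_X(\kappa,N)$ be the least $T$ for which some randomized algorithm, using the ball oracle of radius $\rho$, has the following property. For every $f\in\mathcal F_\kappa(X)$ with $\kappa f(0)\le N\rho$, with probability at least $1/2$ one of its first $T$ queries belongs to $S$.*

Replacing $f$ by $f(\rho\,\cdot)/\rho$ shows that this number does not depend on $\rho$. Plain descent gives $T_X(\kappa,N)\le2N+2$.

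## 3. Acceleration in a uniformly convex space.

In this section we assume that, for some $q\ge2$ and $\beta>0$,
$$\Big\|\frac{u+v}2\Big\|^q\le\frac{\|u\|^q+\|v\|^q}2-\beta\|u-v\|^q\quad\forall u,v\in X. \tag{3.1}$$
We may take $\beta\le2^{-q}$. A Hilbert space satisfies (3.1) with $q=2$ and $\beta=1/4$. For $1<p<\infty$, the spaces $\ell_p$ and $L_p$ satisfy it with $q=\max\{p,2\}$ [2].

Suppose that a run of descent has led from $x$ to $y$, and try the point $2y-x$. If $f$ drops enough there, a whole run has been saved. If not, then the next run cannot end near $2y-x$, because $f$ is Lipschitz. The path therefore bends, and by (3.1) the two runs together have a shorter chord. The following theorem balances these two kinds of gain.

THEOREM 3.1. *Let $X$ satisfy (3.1), let $f$ be Lipschitz of rank 1, and let a descent procedure with radius $\rho$ and rate $\theta$ be given. Let $x_0$, $f(x_0)$, and $N\ge1$ be given as well. There is a deterministic algorithm that finds either a point at which the procedure stops or a point $z$ with*
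$$f(z)\le f(x_0)-N\theta\rho.$$
*It uses at most*
$$80N\exp\Big(-\frac{\beta^{1/q}}{24q}\,\theta\,(\log N)^{1/q}\Big)$$
*applications of the procedure and at most as many evaluations of $f$.*

*Proof.* By scaling, let $\rho=1$. Let $k\ge2$ be the least integer with $2^k\ge4N$. For $0\le j\le k$ define
$$\Delta_j(x,y):=\min\Big\{\frac{f(x)-f(y)}{2^j\theta},\,1\Big\}-\frac14\Big\|\frac{y-x}{2^j}\Big\|^q-\frac12+\frac j{4k}. \tag{3.2}$$
The algorithm is $\mathrm{Move}(k,x_0)$, where Move is defined recursively.

- $\mathrm{Move}(0,x)$ applies the descent procedure at $x$. If the procedure stops, the whole algorithm stops. Otherwise it evaluates $f$ at the new point and returns that point.
- For $j\ge1$, $\mathrm{Move}(j,x)$ computes $y=\mathrm{Move}(j-1,x)$ and evaluates $f(2y-x)$. If $\Delta_{j-1}(y,2y-x)\ge0$, it returns $2y-x$. Otherwise it returns $\mathrm{Move}(j-1,y)$.

Apart from its subcalls, each call uses at most one evaluation and at most one application of the procedure. It is therefore enough to count calls. If $\mathrm{Move}(j,x)$ is completed and returns $z$, we call $\Delta_j(x,z)$ its *score*. Scores are at most 1, and $\|z-x\|\le2^j$ by induction.

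Consider a completed call of level $j\ge1$ with score $\Delta$. Write
$$u:=\frac{y-x}{2^{j-1}},\quad v:=\frac{z-y}{2^{j-1}},\quad a:=\Delta_{j-1}(x,y),\quad b:=\Delta_{j-1}(y,z),\quad m:=\frac{a+b}2.$$
The concavity of $\min\{\cdot,1\}$ and (3.1) give
$$\Delta\ge m+\frac1{4k}+\frac\beta4\|u-v\|^q. \tag{3.3}$$
A completed call of level 0 has score at least $1/4$. The number $b$ either passed the acceptance test or is the score of a subcall. By induction, $b\ge0$ and
$$\text{every completed call of level } j \text{ has score at least } 2^{-j-2}. \tag{3.4}$$
In particular, if $\mathrm{Move}(k,x_0)$ returns $z$, then (3.2) gives $f(x_0)-f(z)\ge2^k\theta/4\ge N\theta$. So the algorithm is correct.

Put
$$\gamma:=\frac{\beta^{1/q}\,\theta\,k^{1/q-1}}{8q}\le\frac1{32},\qquad\lambda:=\frac2{\sqrt{1+\gamma}}>1.96.$$
We claim that the square roots of the scores of the immediate subcalls add up to at most $\lambda\sqrt\Delta$.

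If there is one subcall, then $\sqrt a\le\sqrt{2\Delta}$ by (3.3). If there are two and $b<m/2$, then
$$\sqrt a+\sqrt b\le\big(\sqrt{3/2}+\sqrt{1/2}\,\big)\sqrt m\le1.94\sqrt\Delta.$$
Suppose finally that there are two and $b\ge m/2$. On $\overline B$, the function $w\mapsto\Delta_{j-1}(y,y+2^{j-1}w)$ is Lipschitz of rank $1/\theta+q/4\le q/\theta$. It is negative at $u$, since the test failed, and it equals $b$ at $v$. Hence $\|u-v\|\ge\theta m/(2q)$. By (3.3) and the inequality $s+t\ge s^{1-1/q}t^{1/q}$,
$$\Delta\ge m+\frac14\Big[\frac1k+\beta\Big(\frac{\theta m}{2q}\Big)^q\Big]\ge(1+\gamma)m.$$
Thus $\sqrt a+\sqrt b\le2\sqrt m\le\lambda\sqrt\Delta$, which proves the claim.

By the claim and (3.4), a completed call of level $j$ contains at most $2^{1+i/2}\lambda^{j-i}$ calls of level $i$. Summing over $i$, it contains at most $8\lambda^j$ calls in all.

If the algorithm stops early, at most $k+1$ calls are unfinished, and the maximal completed calls have distinct levels below $k$. The number of calls is then at most
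$$k+1+8\sum_{j<k}\lambda^j\le10\lambda^k.$$
So $10\lambda^k$ bounds the number of calls in both cases. Finally, $\lambda^k\le2^ke^{-k\gamma/3}$, $2^k<8N$, and $k\ge\log N$. □

Apply the theorem to Example 2.1, with $2N$ in place of $N$, and then query the solution found. This gives the following bound.

COROLLARY 3.2. *If $X$ satisfies (3.1), there are $c,C>0$, depending only on $q$ and $\beta$, such that*
$$T_X(\kappa,N)\le CN\exp\big(-c(\log N)^{1/q}/\kappa\big)\quad\forall\kappa,N\ge1.$$

Theorem 3.1 does not assume an error bound, so it also applies to the search for stationary points.

COROLLARY 3.3. *Let $F$, $G$, $H$, and $\epsilon$ be as in Example 2.2. Suppose that $F(x_0)-\inf F\le D$ and that $N:=2HD/\epsilon^2\ge1$. Then a point with $\|\nabla F(x)\|\le\epsilon$ can be found deterministically with*
$$O\Big(N\exp\Big(-\frac{\epsilon}{192\,G}\sqrt{\log N}\Big)\Big)$$
*evaluations of $F$ and $\nabla F$.*

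*Proof.* Apply Theorem 3.1 to Example 2.2. If the procedure never stops, the returned point satisfies $F(z)\le F(x_0)-D$. It is then a minimizer, so $\nabla F(z)=0$. □

*Remark 3.1.* With no bound on $G$, the optimal order in high dimension is $N$ [6]. Corollary 3.3 gives $o(N)$ whenever $G/\epsilon=o(\sqrt{\log N})$. This is the case, for instance, when $G$, $D$, and $\epsilon$ are fixed and $H\to\infty$.

## 4. Lower bounds in an infinite-dimensional space.

Let $2\le q<\infty$. We say that $X$ has *property* $(Q_q)$ if for every $n$ there is a linear map $Q:X\to\ell_q^n$ with
$$\tfrac12\overline B\subseteq Q(\overline B)\subseteq\overline B. \tag{4.1}$$
The spaces $\ell_q$ and $L_q[0,1]$ have this property. Every infinite-dimensional Banach space has $(Q_2)$. Indeed, by Dvoretzky's theorem [9], $X^*$ contains almost isometric copies $E$ of $\ell_2^n$, and the evaluation map $X\to E^*$ sends the open unit ball onto the open unit ball.

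THEOREM 4.1. *For each $q\in[2,\infty)$ there is a constant $\kappa_0=\kappa_0(q)$ such that, if $X$ has $(Q_q)$, then*
$$T_X(\kappa,N)\ge\frac N{16\kappa_0}\exp\Big(-\frac{\kappa_0}\kappa(\log N)^{1/q}\Big)\quad\forall\kappa\ge\kappa_0,\ \forall N\ge1.$$

The proof needs two lemmas. Until they are proved, $\|\cdot\|$ denotes the $\ell_q$-norm. Let $q':=q/(q-1)\in(1,2]$. Fix $\theta\in(0,1]$ and an integer $k\ge1$, and put
$$M:=2^k,\qquad w_*:=\exp(-\theta k^{1/q}),\qquad\eta:=\frac{w_*}{4\theta}.$$
Vectors of $\mathbb R^M$ are indexed by $a=0,\dots,M-1$. The part of $y$ with indices $a\ge m$ is written $y_{\ge m}$.

A *state* is a vector $p=(p_0,\dots,p_k)$ such that $0\le p_j\le p_0\le M$ and
$$\sum_{j=1}^ks_j^{q'}\le\theta^{q'},\quad\text{where }s_j:=2^{-j}(p_0-p_j). \tag{4.2}$$
The states form a compact set. We write $t:=p_0$, and note that $t-p_j\le2^j$. Define
$$w_p(\tau):=\exp\Big(-\sum_{j=1}^k2^{-j}(\tau-p_j)_+\Big)\quad(\tau\in\mathbb R),\qquad V(p):=\int_0^tw_p(\tau)\,d\tau.$$
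The weight $w_p(\tau)$ is nonincreasing in $\tau$, nondecreasing in $p$, and independent of $p_0$. Hölder's inequality and (4.2) give
$$w_p(t)\ge w_*. \tag{4.3}$$
For each index $a$, and each $j\in\{0,\dots,k\}$ such that $2^j$ divides $a$, put
$$g_a(p):=4\eta\min\{(t-a)_+,1\},\qquad\phi_{j,a}(p):=w_p(a-2^j)\min\{(p_j-a)_+,2^j\}.$$
Finally, define $\phi(p)\in\mathbb R^M_+$ by
$$\phi_a(p):=\Big(g_a(p)^q+\sum_j\phi_{j,a}(p)^q\Big)^{1/q}.$$
The map $\phi$ is continuous and nondecreasing.

Informally, $t$ counts the hidden directions discovered so far, $V(p)$ is the decrease obtained, and $\phi(p)$ is the displacement needed to obtain it. For the final function to be Lipschitz, the decrease over the last $2^j$ units of time must be matched by a comparable displacement in recently discovered directions. The variable $p_j$ records this displacement. Advancing all the $p_j$ together with $t$ would cost a factor $k^{1/q}$ in length, so they are allowed to lag. A lag reduces the decrease through the weight $w_p$, and catching up recovers the loss. Catching up is thus itself a descent direction, and (4.3) limits the loss.

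LEMMA 4.2. *There is an absolute constant $c_0\in(0,1]$ such that every state $p$ has the following properties.*

(a) *$\phi_a(p)=0$ if $a\ge t$, and $\phi_a(p)\ge4\eta$ if $a\le t-1$.*

(b) *$V(p)\le t$. If $t=M$, then $V(p)\ge M/4$.*

(c) *For every integer $m\in[0,t]$, the vector $p\wedge m:=(\min\{p_j,m\})_j$ is a state, and*
$$V(p)-V(p\wedge m)\le6\|\phi(p)_{\ge m}\|.$$

(d) *If $t<M$, then for all small $h>0$ there are states $p^h\ge p$, with $p^h\to p$ as $h\to0$, such that*
$$\|\phi(p^h)-\phi(p)\|\le h,\qquad V(p^h)\ge V(p)+c_0\theta h.$$

*Proof.* Statement (a) and the bound $V(p)\le t$ are immediate. If $t=M$, then $p_j\ge M/2$ for $j<k$. Hence $w_p\ge e^{-1/2}>1/2$ on $[0,M/2]$, and (b) follows.

(c) Passing to $p\wedge m$ increases no $s_j$ and does not change the weight on $[0,m]$. So $p\wedge m$ is a state, and
$$V(p)-V(p\wedge m)=\int_m^tw_p\le(t-m)w_p(m).$$
If $0<t-m<3$, the right-hand side is at most $3\phi_{0,m}(p)$. If $t-m\ge3$, choose $j$ with $3\cdot2^j\le t-m<6\cdot2^j$. Let $a$ be the least multiple of $2^j$ with $a\ge m$. Then $a-2^j<m$ and $a+2^j<t-2^j\le p_j$. Consequently
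$$\phi_{j,a}(p)\ge2^jw_p(m)\ge(t-m)w_p(m)/6.$$

(d) We move $p$ along a ray in a nonnegative direction and compute right derivatives. Increments of $\phi$ are bounded in norm by those of the array $(g_a,\phi_{j,a})$. It is therefore enough to show that the derivative of $V$ is positive and is at least an absolute multiple of $\theta$ times the speed of this array.

Suppose first that the inequality (4.2) is strict. Increase $p_0$ alone, at unit speed. The derivative of $V$ is $w_p(t)$. Only the entries $g_a$ and $\phi_{0,a}$ with $a=\lfloor t\rfloor$ change. By (4.3), and since $\ln w_p$ is Lipschitz of rank 1, their derivatives satisfy
$$4\eta\le w_p(t)/\theta,\qquad w_p(a-1)\le e^2w_p(t).$$
The speed of the array is thus at most $9w_p(t)/\theta$, as required.

Now suppose that equality holds in (4.2). Let
$$J:=\{j\ge1:\ s_j>0\text{ and }2^{i/2}s_i\le2^{j/2}s_j\text{ for }1\le i\le j\}.$$
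If $s_j>0$, an index $i\in\{1,\dots,j\}$ that maximizes $2^{i/2}s_i$ belongs to $J$, and $s_j\le2^{-(j-i)/2}s_i$. Summing geometric series gives
$$\theta^{q'}\le4\sum_{j\in J}s_j^{q'}. \tag{4.4}$$
For $j\in J$, let $a_j$ be the largest multiple of $2^j$ not exceeding $p_j$, and put
$$\bar w_j:=w_p(a_j-2^j),\qquad b_j:=s_j^{q'-1}.$$
Put $b_j:=0$ for $j\notin J$, so that $\|b\|\le\theta^{q'-1}$. Increase each $p_j$, $j\in J$, at speed $b_j/\bar w_j$. For a short time this produces states.

To estimate the derivative of $V$, let $j\in J$ and $\tau_j:=(p_j+t)/2$. For $1\le i\le j-2$ we have
$$t-p_i\le2^{-(j-i)/2}(t-p_j)\le t-\tau_j.$$
So these indices $i$ do not affect $w_p$ on $(-\infty,\tau_j]$. Since $\tau_j-(a_j-2^j)\le3\cdot2^j$, it follows that
$$\ln\frac{\bar w_j}{w_p(\tau_j)}\le3\cdot2^j\sum_{i\ge j-1}2^{-i}\le12.$$
By this estimate and (4.4), the derivative of $V$ is
$$\sum_{j\in J}\frac{b_j}{\bar w_j}\,2^{-j}\int_{p_j}^tw_p\ \ge\ \frac{e^{-12}}2\sum_{j\in J}b_js_j\ \ge\ \frac{e^{-12}}8\,\theta^{q'}. \tag{4.5}$$

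It remains to bound the speed of the array. The entries $g_a$ do not move. Differentiating the second factor of $\phi_{i,a}$ gives $b_i$ if $i\in J$ and $a=a_i$, and zero otherwise. These terms have total norm $\|b\|$.

Consider the term obtained by differentiating the first factor of $\phi_{i,a}$ with respect to $p_j$, where $j\in J$. It vanishes unless $p_j<a-2^i$ and $a<t$. In that case $2^i<t-p_j\le2^j$ and $w_p(a-2^i)\le\bar w_j$. Hence $i<j$, and the term is at most $2^{i-j}b_j$. The interval $(p_j,t)$ contains at most $2^{j-i}$ multiples of $2^i$. So for fixed $i$, the sum of these terms over $j$, viewed as a vector indexed by $a$, has norm at most
$$\sum_{j>i}2^{-(j-i)/q'}b_j\le\sum_{j>i}2^{-(j-i)/2}b_j.$$
By Young's inequality for convolutions, the norm of this sequence in $i$ is at most $3\|b\|$. The speed of the array is therefore at most $4\theta^{q'-1}$. Comparing with (4.5) proves (d). □

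For $y\in\mathbb R^M_+$ put $r_a(y):=\|y_{\ge a}\|$, with $r_M(y):=0$. Let $c_q:=\min\{c_0,5^{1-q}\}$.

LEMMA 4.3. *There are $R>0$ and a function $P:\mathbb R_+^M\to[0,\infty)$, Lipschitz of rank 48, with the following properties.*

(i) *If $0\le m<M$ and $r_m(y)\le2\eta$, then $P(y)\le m+1$, and $P(y)$ is determined by $r_0(y),\dots,r_{m+1}(y)$.*

(ii) *If $\|y\|\le R$ and $P(y)<M/4$, then for all small $h>0$ there is $y'\in\mathbb R^M_+$ with*
$$\|y'\|\le R,\qquad\|y'-y\|\le4h,\qquad P(y')\ge P(y)+c_q\theta h.$$

*Proof.* Let $\chi(r):=\min\{(r/\eta-2)_+,1\}$. Define $\Gamma:\mathbb R_+^M\to\mathbb R_+^M$ by
$$\Gamma_0(y):=y_0,\qquad\Gamma_a(y):=\chi(r_{a-1}(y))\,y_a\quad(a\ge1).$$
This map is nondecreasing. For $y'$ near $y$, the factor $\chi(r_{a-1})$ can differ at $y$ and $y'$ only if $r_{a-1}(y)\le3\eta$. It then differs by at most $\|y'-y\|/\eta$. The coordinates $y_a$ with such indices form a vector of norm at most $3\eta$. Hence $\|\Gamma(y')-\Gamma(y)\|\le4\|y'-y\|$ for $y'$ near $y$. Since the domain is convex, $\Gamma$ is Lipschitz of rank 4.

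Set
$$P(y):=\max_p\big\{V(p)-12\|(\phi(p)-\Gamma(y))_+\|\big\}, \tag{4.6}$$
where the maximum is over all states. Then $P$ is Lipschitz of rank 48, and the state $p=0$ shows that $P\ge0$.

(i) If $r_m(y)\le2\eta$, then $\Gamma_a(y)=0$ for $a>m$. The other coordinates of $\Gamma(y)$ are determined by $r_0(y),\dots,r_{m+1}(y)$. Parts (b) and (c) of Lemma 4.2 give
$$V(p)\le m+1+6\|\phi(p)_{\ge m+1}\|$$
for every state. Thus $P(y)\le m+1$.

(ii) We first find $v\ge0$ such that
$$\|v\|\le h,\qquad P(y+v)\ge P(y)+c_q\theta h. \tag{4.7}$$
Let $m$ be the least index in $\{1,\dots,M-1\}$ with $r_{m-1}(y)<3\eta$, and let $m=M$ if there is none. Then
$$\Gamma(y+v)\ge\Gamma(y)+v\quad\text{whenever }v\ge0\text{ and }v_{\ge m}=0. \tag{4.8}$$
Let $p$ attain the maximum in (4.6), and put $D:=(\phi(p)-\Gamma(y))_+$.

Suppose that $D=0$. Then $V(p)=P(y)<M/4$, so $t<M$. In fact $t<m$. This is clear if $m=M$; otherwise it follows from Lemma 4.2(a), because $\phi_{m-1}(p)\le y_{m-1}<3\eta$. Take $p^h$ from Lemma 4.2(d) and put $v:=\phi(p^h)-\phi(p)$. For small $h$, (4.8) applies and gives $\Gamma(y+v)\ge\phi(p^h)$. Hence $P(y+v)\ge V(p^h)$, and (4.7) holds.

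Suppose that $D\ne0$. Let $D'$ be the part of $D$ with indices below $m$. We claim that
$$\|D\|\le5\|D'\|. \tag{4.9}$$
We may assume $D\ne D'$. Then $m<M$ and $t>m$. So $\phi_{m-1}(p)\ge4\eta$ while $y_{m-1}<3\eta$, and therefore $\|D'\|\ge\eta$. Also,
$$(\phi(p\wedge m)-\Gamma(y))_+\le D'.$$
The maximality of $p$ and Lemma 4.2(c) now give
$$12\|D\|-12\|D'\|\le V(p)-V(p\wedge m)\le6\|\phi(p)_{\ge m}\|\le6\|D\|+18\eta.$$
This proves (4.9).

Take $v:=hD'/\|D'\|$. By (4.8), $P(y+v)\ge V(p)-12\|D-v\|$ for small $h$. The right derivative of $\|D-v\|$ at $h=0$ is
$$-(\|D'\|/\|D\|)^{q-1}\le-5^{1-q}.$$
So (4.7) holds in this case too.

It remains to stay in a ball. Put
$$K:=3\eta+\max_{p,a}\phi_a(p),\qquad R:=(2M)^{1/q}K.$$
The value of $P$ does not change when coordinates larger than $K$ are varied but remain larger than $K$. Indeed, no factor $\chi$ changes, and such coordinates contribute nothing to the norm in (4.6).

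If $\|y\|<R$, take $y':=y+v$. If $\|y\|=R$, let $\hat y$ be the part of $y$ formed by its coordinates larger than $K$. Then $\|\hat y\|^q\ge R^q/2$. Hence the derivative of $\|y-3h\hat y/R\|$ at $h=0$ is at most $-3/2$. For small $h$, the point $y':=y+v-3h\hat y/R$ has all the required properties. □

*Proof of Theorem 4.1.* Put
$$\kappa_0:=\frac{776}{c_q},\qquad\theta:=\frac{\kappa_0}\kappa,\qquad N_1:=\frac N{\kappa_0}\exp\big(-\theta(\log N)^{1/q}\big).$$
We must show that $T_X(\kappa,N)\ge N_1/16$, so we may assume $N_1\ge16$. Let $M=2^k$ be the largest power of 2 not exceeding $N_1$. Then $k\le\log N$, and hence
$$M\le Nw_*/\kappa_0. \tag{4.10}$$

Take $P$ and $R$ from Lemma 4.3. Choose an integer $L\ge4M(R/\eta)^q$, and let $n:=L^M$. Choose uniformly at random a chain
$$\{1,\dots,n\}=A_0\supset A_1\supset\dots\supset A_{M-1},\qquad|A_a|=L^{M-a},$$
and put $A_M:=\emptyset$. For $z\in\ell_q^n$, let $Y_a(z)$ be the norm of the restriction of $z$ to $A_a\setminus A_{a+1}$.

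The map $Y:\ell_q^n\to\mathbb R^M_+$ preserves norms and is Lipschitz of rank 1. It satisfies $r_a(Y(z))=\|z|_{A_a}\|$. Given $z$, every $y'\in\mathbb R_+^M$ has a preimage $z'$ with $\|z'-z\|=\|y'-Y(z)\|$, obtained by changing each block radially.

Let $\pi$ be the radial retraction of $\ell_q^n$ onto $R\overline B$, which is Lipschitz of rank 2. With $Q$ as in (4.1), define
$$F(z):=\frac1{97}\Big[\frac M4-P(Y(\pi z))+(\|z\|-R)_+\Big],\qquad f:=F\circ Q.$$
Both functions are Lipschitz of rank 1. If $\|z\|>R$, moving toward the origin shows that $|\nabla F|(z)\ge1/97$. If $\|z\|\le R$ and $F(z)>0$, Lemma 4.3(ii) gives $|\nabla F|(z)\ge c_q\theta/388=2/\kappa$. By (4.1), $f\in\mathcal F_\kappa(X)$.

Take the oracle radius to be $\rho:=\eta/2$. By (4.10),
$$f(0)\le\frac M{388}\le\frac{Nw_*}{8\kappa_0}=\frac{N\rho}\kappa.$$
So $f$ is admissible in Definition 2.4.

Call a point $x$ *$m$-blind* if $\|(\pi Qx)|_{A_m}\|\le\eta$. In that case $r_m(Y(\pi Qx'))\le2\eta$ for all $x'\in x+\rho\overline B$. By Lemma 4.3(i), the answer of the oracle at $x$ is then determined by $A_0,\dots,A_{m+1}$. Moreover, $f(x)>0$ if $m+1<M/4$.

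Fix a deterministic algorithm. For $i<M/8$, let $E_i$ be the event that, for every $l\le i$, its $l$th query is $(2l-1)$-blind. By induction, the event $E_{i-1}$ is determined by $A_0,\dots,A_{2i-2}$, and on this event so is the $i$th query $x_i$. Given these sets, each element of $A_{2i-2}$ belongs to $A_{2i-1}$ with probability $1/L$. The conditional expectation of $\|(\pi Qx_i)|_{A_{2i-1}}\|^q$ is therefore at most $R^q/L$. Markov's inequality gives
$$\Pr(E_{i-1}\setminus E_i)\le\frac{R^q}{L\eta^q}\le\frac1{4M}.$$

Thus, with probability at least $3/4$, no query with index $i<M/8$ belongs to $S$. By averaging, the same is true for any randomized algorithm and at least one of the finitely many chains. Hence $T_X(\kappa,N)\ge M/8\ge N_1/16$. □

*Remark 4.1.* The hard functions depend on finitely many linear functionals. For given $\kappa$ and $N$, the bound therefore holds in $\ell_q^n$ once $n$ is large enough.

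## 5. Acceleration and superreflexivity.

Sections 3 and 4 together determine the complexity in the classical spaces.

THEOREM 5.1. *Let $X$ be an infinite-dimensional Hilbert space with $q=2$, or let $X$ be $\ell_p$ or $L_p[0,1]$, $1<p<\infty$, with $q=\max\{p,2\}$. There are $c,C>0$, depending only on $p$ and absolute in the Hilbert case, such that*
$$cN\exp\Big(-\frac{C(\log N)^{1/q}}\kappa\Big)\le T_X(\kappa,N)\le CN\exp\Big(-\frac{c(\log N)^{1/q}}\kappa\Big)$$
*for all $\kappa\ge\kappa_0(q)$ and $N\ge1$.*

*Proof.* Each of these spaces satisfies both (3.1) and $(Q_q)$. Apply Corollary 3.2 and Theorem 4.1. □

Recall that $X$ is *superreflexive* if every Banach space finitely representable in $X$ is reflexive. We use three known results.

- A superreflexive space has an equivalent norm that satisfies (3.1) for some $q$ and $\beta$ (Pisier [20]).
- If $X$ is not superreflexive, then for every $n$ there are $x_1,\dots,x_n\in X$ and $x_1^*,\dots,x_n^*\in X^*$, all of norm at most 1, such that $\langle x_j^*,x_i\rangle$ equals $1/2$ for $j\le i$ and $0$ for $j>i$ (James [14]).
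- A complete metric tree is hyperconvex (Kirk [15]). Hence a Lipschitz map into it, defined on a subset of a metric space, extends to the whole space with the same rank.

PROPOSITION 5.2. *If $X$ is not superreflexive, then $T_X(\kappa,N)\ge N/64$ for all $\kappa\ge24$ and $N\ge1$.*

*Proof.* We may assume $N\ge8$. Put $m:=\lfloor N/8\rfloor\ge N/16$. Let $(\mathcal T,d)$ be the rooted binary tree of depth $m$, whose edges are segments of length 1. Number the edges in depth-first order. Then an edge together with all the edges below it occupies an interval of indices.

Following Bourgain [4], take James's vectors $x_e$ and define
$$\Phi(a):=\sum_e\lambda_e(a)x_e\quad(a\in\mathcal T).$$
Here $\lambda_e(a)$ is the length of the part of $e$ on the path from the root to $a$. We claim that
$$d(a,b)/8\le\|\Phi(a)-\Phi(b)\|\le d(a,b). \tag{5.1}$$

The upper estimate is clear. For any interval $I$ of indices, there is a functional of norm at most 2 that equals $1/2$ at $x_e$ for $e\in I$ and vanishes at the other $x_e$. If one of the points $a,b$ lies on the path from the root to the other, take for $I$ the set of all edges. Otherwise their paths separate at a vertex $v$, and we may assume $d(a,v)\ge d(a,b)/2$. Take for $I$ the edge from $v$ toward $a$ and all the edges below it. In both cases the functional has absolute value at least $d(a,b)/4$ at $\Phi(a)-\Phi(b)$. This proves (5.1).

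Extend $\Phi^{-1}$ to a map $\Pi:X\to\mathcal T$ that is Lipschitz of rank 8. For a leaf $\sigma$, put
$$f_\sigma(x):=\frac1\kappa\,d(\Pi x,\sigma)+\frac23\,d_{\Phi(\mathcal T)}(x).$$
This function is Lipschitz of rank 1, and its solution set is $\{\Phi(\sigma)\}$. Off the compact set $\Phi(\mathcal T)$, moving toward a nearest point shows that the slope is at least $1/3$. On $\Phi(\mathcal T)\setminus\{\Phi(\sigma)\}$, moving along the tree toward $\sigma$ shows that it is at least $1/\kappa$. So $f_\sigma\in\mathcal F_\kappa(X)$. With $\rho:=1/8$ we have $\kappa f_\sigma(0)=m\le N\rho$.

Choose $\sigma$ uniformly, and regard leaves as binary words of length $m$. For a query $x$, fix a leaf $\tau(x)$ whose path from the root contains $\Pi x$. The set $\Pi(x+\rho\overline B)$ lies within distance 1 of this path. Hence the answer of the oracle is determined by the length of the common prefix of $\sigma$ and $\tau(x)$. We may give this length to the algorithm instead.

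The information held by the algorithm is then always a prefix of $\sigma$, and the remaining letters are independent and uniform. A query reveals new letters only up to the first mismatch, so it lengthens the known prefix by at most 2 in expectation. A query in the solution set reveals all $m$ letters. By Markov's inequality, the probability of success within $T$ queries is at most $2T/m$. Therefore $T_X(\kappa,N)\ge m/4\ge N/64$. □

THEOREM 5.3. *For a Banach space $X$, the following statements are equivalent.*

(a) *$X$ is superreflexive.*

(b) *There are $q\ge2$ and $c,C>0$ such that $T_X(\kappa,N)\le CN\exp(-c(\log N)^{1/q}/\kappa)$ for all $\kappa,N\ge1$.*

(c) *For every $\kappa\ge1$, $T_X(\kappa,N)=o(N)$ as $N\to\infty$.*

(d) *$T_X(24,N)<N/64$ for some $N\ge1$.*

*Proof.* The implications (b) ⇒ (c) ⇒ (d) are clear, and (d) ⇒ (a) follows from Proposition 5.2.

Assume (a). Choose a norm $|\cdot|$ that satisfies (3.1) and $|x|\le\|x\|\le\Lambda|x|$ for some $\Lambda$. If $f\in\mathcal F_\kappa(X)$, then $f/\Lambda$ is Lipschitz of rank 1 for the new norm. In that norm, Example 2.1 provides a descent procedure for $f/\Lambda$ with radius $\rho$ and rate $1/(2\kappa\Lambda)$. Theorem 3.1, with $2N$ in place of $N$, gives (b). □

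*Remark 5.1.* Theorem 4.1 does not cover $1<\kappa<\kappa_0$. Also, the functions used for the lower bounds are nonsmooth. They satisfy (1.2) for the Fréchet and the proximal subdifferentials, but we do not claim that they satisfy it for the Clarke subdifferential. In particular, it remains open whether the bound of Corollary 3.3 is optimal among functions with a Lipschitz gradient.

## REFERENCES

[1] D. Azé and J.-N. Corvellec, *Characterizations of error bounds for lower semicontinuous functions on metric spaces*, ESAIM Control Optim. Calc. Var., 10 (2004), pp. 409–425.

[2] K. Ball, E. A. Carlen, and E. H. Lieb, *Sharp uniform convexity and smoothness inequalities for trace norms*, Invent. Math., 115 (1994), pp. 463–482.

[3] J. Bolte, T. P. Nguyen, J. Peypouquet, and B. W. Suter, *From error bounds to the complexity of first-order descent methods for convex functions*, Math. Program., 165 (2017), pp. 471–507.

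[4] J. Bourgain, *The metrical interpretation of superreflexivity in Banach spaces*, Israel J. Math., 56 (1986), pp. 222–230.

[5] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, *Accelerated methods for nonconvex optimization*, SIAM J. Optim., 28 (2018), pp. 1751–1772.

[6] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, *Lower bounds for finding stationary points* I, Math. Program., 184 (2020), pp. 71–120.

[7] Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford, and K. Tian, *Acceleration with a ball optimization oracle*, in Advances in Neural Information Processing Systems 33, 2020.

[8] F. H. Clarke, Yu. S. Ledyaev, R. J. Stern, and P. R. Wolenski, *Nonsmooth Analysis and Control Theory*, Springer-Verlag, New York, 1998.

[9] A. Dvoretzky, *Some results on convex bodies and Banach spaces*, in Proceedings of the International Symposium on Linear Spaces, Jerusalem, 1961, pp. 123–160.

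[10] I. Ekeland, *On the variational principle*, J. Math. Anal. Appl., 47 (1974), pp. 324–353.

[11] A. J. Hoffman, *On approximate solutions of systems of linear inequalities*, J. Research Nat. Bur. Standards, 49 (1952), pp. 263–265.

[12] R. Hooke and T. A. Jeeves, *"Direct search" solution of numerical and statistical problems*, J. ACM, 8 (1961), pp. 212–229.

[13] A. D. Ioffe, *Regular points of Lipschitz functions*, Trans. Amer. Math. Soc., 251 (1979), pp. 61–69.

[14] R. C. James, *Some self-dual properties of normed linear spaces*, in Symposium on Infinite-Dimensional Topology, Ann. of Math. Stud. 69, Princeton University Press, Princeton, NJ, 1972, pp. 159–175.

[15] W. A. Kirk, *Hyperconvexity of $\mathbb R$-trees*, Fund. Math., 156 (1998), pp. 67–72.

[16] G. Kornowski, S. Padmanabhan, and O. Shamir, *On the hardness of meaningful local guarantees in nonsmooth nonconvex optimization*, arXiv:2409.10323, 2024.

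[17] G. Kornowski and O. Shamir, *Oracle complexity in nonsmooth nonconvex optimization*, arXiv:2104.06763, 2021.

[18] S. Masiha, N. Kiyavash, and P. Thiran, *Sharp first-order lower bounds under $\alpha$-Polyak–Łojasiewicz conditions*, arXiv:2606.28278, 2026.

[19] J. Matoušek, *On embedding trees into uniformly convex Banach spaces*, Israel J. Math., 114 (1999), pp. 221–237.

[20] G. Pisier, *Martingales with values in uniformly convex spaces*, Israel J. Math., 20 (1975), pp. 326–350.

[21] A. L. Wang, *Optimal subgradient methods for Lipschitz convex optimization with error bounds*, arXiv:2512.13863, 2025.

[22] Z. Wu and J. J. Ye, *Sufficient conditions for error bounds*, SIAM J. Optim., 12 (2001), pp. 421–435.

[23] P. Yue, C. Fang, and Z. Lin, *On the lower bound of minimizing Polyak–Łojasiewicz functions*, arXiv:2212.13551, 2023.
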